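# The Hölder Exponent of Same-Seed Diffusion Sampling Is $d^{-1/2+o(1)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models trained on similar data tend to return similar samples when they share a random seed. For the stochastic sampler with exact scores and targets on a common compact set, the distance between same-seed outputs is known to vanish with the Wasserstein distance between the targets. Optimal transport maps satisfy much more: they are Hölder continuous in the target, with a dimension-free exponent. *What is the corresponding exponent for diffusion sampling?*

We show that the optimal exponent in dimension $d$ is $d^{-1/2+o(1)}$. First, for any two targets in the unit ball, the same-seed outputs differ by at most $11\sqrt d\,W_1^{1/(22\sqrt d)}$ in $L^2$, with no regularity assumption. Second, for every $\eta>0$ and all large $d$, no estimate with exponent above $d^{-1/2+\eta}$ holds, whatever its constant. This remains true when one target is an exponential tilt of the other.

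The matching example consists of many weakly coupled codewords. The sampler occasionally hesitates over one of them, which amplifies a perturbation, and the couplings pass that perturbation from one hesitation to the next.

## 1 Introduction

A diffusion sampler turns a random seed into a sample. Models trained separately, even on disjoint data, often turn the same seed into nearly the same image (Kadkhodaie et al., 2024; Zhang et al., 2024). Fixing the seed is also a natural way to ask what a group of training examples contributed to an output: remove them and generate again.

Closeness of the two output *distributions* does not explain this agreement, since two samplers can have nearly the same law and still disagree on most seeds. Alberts, Xu and Ye (2025) studied the coupling in which two stochastic samplers share their Brownian motion. They proved that its cost defines the same topology as $W_2$ on measures supported in a common compact set. For optimal transport maps the analogous statement is quantitative, with a Hölder exponent that does not depend on the dimension (Delalande and Mérigot, 2023). This leads to the following question.

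> ***Is same-seed diffusion sampling Hölder continuous in the target, and how does the best exponent depend on the dimension?***

The difficulty is that the sampler is expansive. At signal-to-noise ratio $t$, its derivative grows at a rate given by the posterior covariance. The worst-case bound on this covariance gives an amplification factor $e^t$, and hence only a logarithmic modulus of continuity. In the other direction, a large covariance does not imply instability, because successive expansions may act in unrelated directions.

**Our contributions.** We answer the question for the stochastic sampler with exact scores.

- **Stability without regularity.** All targets in the unit ball satisfy a Hölder estimate with exponent $1/(22\sqrt d)$ (Thm. 1).
- **A matching obstruction.** Finitely supported targets rule out every exponent above $d^{-1/2+\eta}$ (Thm. 2). The optimal exponent is therefore $d^{-1/2+o(1)}$, whether the targets are compared in Wasserstein distance, total variation or relative entropy (Cor. 1). The same exponent governs the deletion of training points (Cor. 2).

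## 2 Related Work

The sampler we study is the stochastic localization process of Eldan (2013), which is the reverse diffusion up to a change of time and scale (El Alaoui and Montanari, 2022; Montanari, 2023). Benton et al. (2024) used its covariance identity to control discretization error, and our upper bound uses the same identity. Klartag and Lehec (2025) coupled exponential tilts of a log-concave measure through a shared Brownian motion. Our lower bound concerns this coupling without log-concavity. The closest work is Alberts, Xu and Ye (2025), whose "Eldan's $0$-distance" is the distance studied here. We turn their topological equivalence (their Thm. 5.3) into a Hölder estimate and determine its exponent.

Quantitative stability has mostly been studied for deterministic maps. For optimal transport, the dimension-free exponent $1/6$ of Delalande and Mérigot (2023) was recently improved to the sharp value $1/3$ in $W_2$, for uniform sources on convex bodies (OpenAI, 2026). For the probability flow ODE, Chewi, Pooladian and Zhang (2025) and Chewi, Eichinger and Pooladian (2026) prove stability when one target satisfies a pointwise Hessian bound along the noising process. That hypothesis excludes nontrivial discrete targets. Sarkar (2026) computes the amplification at a single boundary between two modes. Our example has to make nearly $\sqrt d$ successive amplifications compound at every scale.

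Several of our tools come from other settings. Splitting the gap between two runs with shared randomness into an injected error and a propagated error is standard in stability analysis (Hardt et al., 2016; see Luthra et al., 2025, for softmax reweightings). Integrating a local Lipschitz constant along trajectories follows Crippa and De Lellis (2008). A single block of our example undergoes the random-energy collapse described by Biroli et al. (2024). We analyze the couplings with the Hermite expansion of a Gaussian likelihood ratio (Kunisky et al., 2019) and a conditioned second moment (Perry et al., 2018).

## 3 Problem Setup

Let $\mu$ be a compactly supported probability measure on $\mathbb R^d$. For $t\ge0$ and $y\in\mathbb R^d$, define
$$\mu_{t,y}(dx)\propto e^{\langle y,x\rangle-t|x|^2/2}\,\mu(dx),$$
with mean $m^\mu_t(y)$ and covariance $A^\mu_t(y)=\nabla m_t^\mu(y)$. The *seed* is a standard Brownian motion $W$, and the sampler is
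$$dY^\mu_t=m^\mu_t(Y^\mu_t)\,dt+dW_t,\qquad Y^\mu_0=0,\qquad X^\mu=\lim_{t\to\infty}Y^\mu_t/t .$$
We drop the superscript when there is one target, and write $A_t=A_t(Y_t)$. We use two standard facts (see Alberts, Xu and Ye, 2025, Sec. 2).

- **(F1)** The pair $(X^\mu,Y^\mu)$ has the law of $(X,(tX+B_t)_{t\ge0})$, where $X\sim\mu$ and $B$ is an independent Brownian motion. Given the seed up to time $t$, or equivalently the path $Y$ up to time $t$, the output has law $\mu_{t,Y_t}$.
- **(F2)** The process $\operatorname{tr}A_t+\int_0^t\|A_s\|_F^2\,ds$ is a martingale.

For two targets run with the same seed, put
$$\Delta(\mu,\nu)=\big(\mathbb E|X^\mu-X^\nu|^2\big)^{1/2}.$$
The *optimal exponent* $\alpha_d$ is the supremum of all $\alpha$ for which there is a finite $C(d,\alpha)$ with
$$\Delta(\mu,\nu)\le C(d,\alpha)\,W_1(\mu,\nu)^\alpha\quad\text{for all }\mu,\nu\text{ on the unit ball of }\mathbb R^d .$$

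**Additional notation.** The *Jacobian* $J(t,s)$ solves $\partial_tJ=A_tJ$ with $J(s,s)=I$. Since $A_t\succeq0$, the norm $|J(t,s)u|$ is nondecreasing in $t$. Matrix norms without a subscript are operator norms.

## 4 Theory

### 4.1 Stability for arbitrary targets

**Theorem 1 (Hölder stability).** *For all probability measures $\mu,\nu$ on the unit ball of $\mathbb R^d$,*
$$\Delta(\mu,\nu)\le 11\sqrt d\;W_1(\mu,\nu)^{1/(22\sqrt d)} .$$

**Proof idea.** The two drifts differ because the targets differ and because the positions differ. The first effect is linear in $W_1$ (Lem. 2). While the runs are close, the second amplifies it by at most $\exp(2\int_0^T\|A_t\|\,dt)$. By (F2), a large covariance uses up posterior variance quickly. An exponential supermartingale then bounds the integral by $4\sqrt d\log T$ with probability $1-O(1/T)$ (Lem. 3).

### 4.2 The exponent is sharp

Write $\mu^\theta(dx)\propto e^{\langle\theta,x\rangle}\mu(dx)$. On the unit ball, $d\mu^\theta/d\mu$ lies between $e^{-2|\theta|}$ and $e^{2|\theta|}$.

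**Theorem 2 (Matching instability).** *For every $\eta>0$ and all sufficiently large $d$, there are finitely supported measures $\mu_K$ on the unit ball of $\mathbb R^d$ and nonzero vectors $\theta_K\to0$ such that $\nu_K=\mu_K^{\theta_K}$ satisfies*
$$\mathbb E\,|X^{\mu_K}-X^{\nu_K}|\ \ge\ |\theta_K|^{\,d^{-1/2+\eta}} .$$

**From tilts to other perturbations.** A small tilt is small in all the usual senses, so the exponent does not depend on the choice of $W_1$.

**Corollary 1 (Optimal exponent).** *As $d\to\infty$, $\alpha_d=d^{-1/2+o(1)}$. The same holds with $W_1$ replaced by $W_p$ for a fixed $p<\infty$, by total variation, or by relative entropy.*

**Corollary 2 (Deleting data).** *Let $\mu$ be the empirical measure of a multiset in the unit ball, and let $\nu$ be the empirical measure after deleting at most an $\varepsilon$-fraction of it. Then $\Delta(\mu,\nu)\le11\sqrt d\,(2\varepsilon)^{1/(22\sqrt d)}$. For every $\eta>0$ and all large $d$, there are examples with arbitrarily small $\varepsilon$ and $\Delta(\mu,\nu)\ge\varepsilon^{d^{-1/2+\eta}}$.*

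**Proof idea.** We build a target in dimension about $T^{2+2\eta}$ whose Jacobian grows by $e^{cT}$ during $[0,T]$. With $L=T^\eta$, it has about $LT$ blocks, each holding a codeword. The sampler commits to roughly $L$ codewords per unit time.

In any interval of length about $6\log L$, some block hesitates long enough to amplify by $L^{0.994}$ (Lem. 6). Pairs of blocks are coupled with random signs and strength $L^{-0.99}$. This is weak enough for a perturbative description of the posterior (Lem. 7), yet passing a perturbation to the next hesitating block gains $L^{0.004}$. The gain along one chain of blocks is a coefficient of a bounded-degree polynomial in the couplings. By anti-concentration, the other contributions are unlikely to cancel it.

We obtain *bursts*: amplification by any prescribed power of $T$ in time $O(\log T)$ (Prop. 1). A small generic perturbation of the target lets the sampler's own noise join consecutive bursts (Prop. 2). Repeating the construction at geometrically decreasing scales proves Thm. 2.

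## 5 Conclusions, Limitations and Future Work

**Conclusions.** Same-seed stochastic diffusion sampling is Hölder continuous over all bounded targets. Unlike optimal transport, it has no dimension-free exponent: the optimal one is $d^{-1/2+o(1)}$.

**Limitations.** We treat exact scores in continuous time. The two bounds match only up to a factor $d^{o(1)}$. The example is a worst-case construction that requires very large $d$, and it makes no prediction about natural data.

**Future directions.** Two questions remain: (i) whether $\alpha_d=\Theta(d^{-1/2})$, and (ii) whether the probability flow ODE has the same exponent. Both of our proofs use the Brownian noise, so neither transfers directly.

## References

- T. Alberts, Y. Xu, Q. Ye. Joint stochastic localization and applications. arXiv:2505.13410, 2025.
- B. Beauzamy, E. Bombieri, P. Enflo, H. Montgomery. Products of polynomials in many variables. *J. Number Theory*, 1990.
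- J. Benton, V. De Bortoli, A. Doucet, G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR, 2024.
- G. Biroli, T. Bonnaire, V. De Bortoli, M. Mézard. Dynamical regimes of diffusion models. *Nature Communications*, 2024.
- A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.
- S. Chewi, K. Eichinger, A.-A. Pooladian. Near-Lipschitz stability of the Kim–Milman flow map. arXiv:2606.23383, 2026.
- S. Chewi, A.-A. Pooladian, M. S. Zhang. Stability of the Kim–Milman flow map. arXiv:2511.01154, 2025.
- G. Crippa, C. De Lellis. Estimates and regularity results for the DiPerna–Lions flow. *J. Reine Angew. Math.*, 2008.
- A. Delalande, Q. Mérigot. Quantitative stability of optimal transport maps under variations of the target measure. *Duke Math. J.*, 2023.
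- A. El Alaoui, A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*, 2022.
- R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.
- M. Hardt, B. Recht, Y. Singer. Train faster, generalize better. ICML, 2016.
- S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
- Z. Kadkhodaie, F. Guth, E. Simoncelli, S. Mallat. Generalization in diffusion models arises from geometry-adaptive harmonic representations. ICLR, 2024.
- B. Klartag, J. Lehec. Thin-shell bounds via parallel coupling. Preprint, 2025.
- D. Kunisky, A. Wein, A. Bandeira. Notes on computational hardness of hypothesis testing. Preprint, 2019.
- A. Luthra, P. Mishra, T. Galanti. On the alignment between supervised and self-supervised contrastive learning. Preprint, 2025.
- A. Montanari. Sampling, diffusions, and stochastic localization. arXiv:2305.10690, 2023.
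- OpenAI. Sharp one-third stability of Brenier maps. Preprint, 2026.
- A. Perry, A. Wein, A. Bandeira, A. Moitra. Optimality and sub-optimality of PCA I. *Ann. Statist.*, 2018.
- K. Sarkar. Score shocks: the Burgers equation structure of diffusion generative models. arXiv:2604.07404, 2026.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- H. Zhang et al. The emergence of reproducibility and consistency in diffusion models. ICML, 2024.

## A Technical Tools and Proofs

### A.1 Standard facts

- **(T1)** (Carbery and Wright, 2001.) If $F\ne0$ is a polynomial of degree at most $k$ in a log-concave random vector, then $\mathbb P(|F|\le u\|F\|_2)\le Cku^{1/k}$. The bound is dimension-free, so it also covers polynomials of a Gaussian process. For a bounded degree and a bounded number of independent variables, each standard Gaussian or uniform on a fixed interval, $\|F\|_2$ is at least a constant times the largest absolute coefficient.
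- **(T2)** (Hypercontractivity; Janson, 1997.) A Hilbert-valued Gaussian polynomial of degree $k$ satisfies $\|F\|_p\le C_{p,k}\|F\|_2$.
- **(T3)** (Tropp, 2012.) For symmetric $D\times D$ matrices $M_e$ and independent standard Gaussians $g_e$, we have $\mathbb P(\|\sum g_eM_e\|\ge u)\le2De^{-u^2/(2\|\sum M_e^2\|)}$.
- **(T4)** (Beauzamy et al., 1990.) For homogeneous polynomials of bounded degree, the Euclidean norms of the coefficient vectors satisfy $\|FG\|\ge c\|F\|\|G\|$, with $c>0$ independent of the number of variables.
- **(T5)** (Dyson series.) If $J$ and $\tilde J$ are generated by $A$ and $\tilde A$ on the same interval, then $\|\tilde J-J\|\le e^{\int\|A\|}\big(e^{\int\|\tilde A-A\|}-1\big)$.

### A.2 The upper bound

In this subsection $\mu$ and $\nu$ are supported in the unit ball.

**Lemma 1 (Small tilts).** $e^{-2|h|}A_t(y)\preceq A_t(y+h)\preceq e^{2|h|}A_t(y)$.

*Proof.* The density of $\mu_{t,y+h}$ with respect to $\mu_{t,y}$ lies in $[e^{-2|h|},e^{2|h|}]$, and $\operatorname{Var}f=\min_c\mathbb E(f-c)^2$. ∎

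**Lemma 2 (Drift gap).** $\mathbb E\,|m^\nu_t(Y^\nu_t)-m^\mu_t(Y^\nu_t)|\le(1+2\sqrt t)\,W_1(\mu,\nu)$.

*Proof.* Let $\varphi_t$ be the density of $N(0,tI)$. The density of $Y^\mu_t$ is $p^\mu=\mathbb E\,\varphi_t(\cdot-tX)$, and $m^\mu p^\mu=\mathbb E\,X\varphi_t(\cdot-tX)$. We have $\|\varphi_t(\cdot-tx)-\varphi_t(\cdot-tx')\|_1\le\sqrt t\,|x-x'|$. An optimal coupling therefore gives $\|p^\mu-p^\nu\|_1\le\sqrt t\,W_1$ and $\|m^\mu p^\mu-m^\nu p^\nu\|_1\le(1+\sqrt t)W_1$. Now integrate
$$|m^\nu-m^\mu|\,p^\nu\le|m^\nu p^\nu-m^\mu p^\mu|+|p^\mu-p^\nu|.\qquad∎$$

**Lemma 3 (Accumulated expansion).** *Let $\Lambda_t=\int_0^t\|A_s\|\,ds$. For $T\ge1$, $\mathbb E\,e^{\Lambda_T/(2\sqrt d)}\le4T$.*

*Proof.* Put $V_t=d+t\operatorname{tr}A_t$ and $F_t=t\|A_t\|_F$. By (F2), $V_t$ has drift $(t\operatorname{tr}A_t-F_t^2)/t$. Since $t\operatorname{tr}A_t\le\sqrt d\,F_t$,
$$V_t\,\frac{t\|A_t\|}{2\sqrt d}\le\frac{\sqrt d\,F_t+F_t^2}{2}\le\frac d8+F_t^2 .$$
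Hence the drift of $V_te^{\Lambda_t/(2\sqrt d)}$ is at most $1/t$ times its value, and $V_te^{\Lambda_t/(2\sqrt d)}/t$ is a supermartingale on $[1,T]$. It starts below $2d\sqrt e\le 4d$, and $V_T\ge d$. ∎

*Proof of Theorem 1.* We may assume $0<W_1\le1$. Set $T=W_1^{-1/(11\sqrt d)}$ and
$$\mathcal E=\int_0^T|m^\nu_t(Y_t^\nu)-m^\mu_t(Y^\nu_t)|\,dt.$$
While $|Y^\nu_t-Y^\mu_t|\le1/4$, Lem. 1 gives $|m_t^\mu(Y^\nu_t)-m_t^\mu(Y^\mu_t)|\le2\|A^\mu_t\|\,|Y^\nu_t-Y^\mu_t|$. By Grönwall's inequality, the distance stays below $1/4$ on $[0,T]$ whenever $e^{2\Lambda_T}\mathcal E<1/4$.

Lem. 3 gives $\mathbb P(e^{2\Lambda_T}>T^{8\sqrt d})\le4/T$. Lem. 2 gives
$$\mathbb P\big(\mathcal E\ge T^{-8\sqrt d}/4\big)\le12\,T^{8\sqrt d+3/2}\,W_1\le12/T.$$
By (F1), $\mathbb E|X^\mu-Y^\mu_T/T|^2=d/T$, and likewise for $\nu$. Therefore
$$\Delta(\mu,\nu)\le2\sqrt{d/T}+\frac1{4T}+2\sqrt{16/T}\le11\sqrt{d/T}.\qquad∎$$

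### A.3 A random target

Fix $\eta\in(0,1/4]$ and let the integer $T$ tend to infinity. A quantity is *negligible* if it is $O(T^{-k})$ for every $k$. The notation $\tilde O$ hides powers of $\log T$. Constants may depend on $\eta$ and on other fixed parameters, but never on $T$ or on the time under consideration. Set
$$L=T^\eta,\quad M=\lceil LT\rceil,\quad D=M^2,\quad q=\lceil e^{5T}\rceil,\quad \rho=L^{-0.99},\quad p_0=\log^{-14}T .$$
Choose unit vectors $c_1,\dots,c_q\in\mathbb R^M$ with $|\langle c_z,c_{z'}\rangle|\le\kappa:=5L^{-1/2}$ for $z\ne z'$. Random vectors work, because $2q^2e^{-M\kappa^2/2}<1$.

Each block $j\in[M]$ has the following independent variables:

- a *label* $(z_j,\sigma_j)$, with $z_j$ uniform on $[q]$ and $\sigma_j\sim\mathrm{Bernoulli}(p_0)$;
- an *offset* $h_j$, uniform on $[0,20T]$;
- a *strength* $a_j$, uniform on $[0,1]$.

A label is *live* if $\sigma=1$. Put $\chi_j=\sigma_je_{z_j}\in\mathbb R^q$ and $X=(c_{z_1},\dots,c_{z_M})\in\mathbb R^D$. With independent standard Gaussian noise, define
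$$S_j=h_j\chi_j+\sqrt{h_j}\,G_j,\qquad S_{ij}=\rho a_ia_j\,\chi_i\otimes\chi_j+G_{ij}\quad(i<j).$$
The target $\mu_{\mathcal S}$ is the conditional law of $X$ given $\mathcal S=(h,a,S)$. By (F1) we may take $Y_t=tX+B_t$, so that $A_t=\operatorname{Cov}(X\mid\mathcal S,Y_t)$.

**Proposition 1 (Bursts).** *For every fixed $k$ there is $\tau=\Theta(\log T)$ with the following property. For each $t_0\in[0,T-\tau]$, with probability $1-o(1)$ over $(\mathcal S,Y)$,*
$$\|J(t_0+\tau,t_0)\|\ge T^k\qquad\text{and}\qquad\int_{t_0}^{t_0+\tau}\|A_t\|\,dt\le2\tau .$$

The proof occupies A.4–A.7. Fix $k$ and $t_0$, and set
$$r=\lceil250(k+1)/\eta\rceil,\qquad s_i=t_0+5.97\,i\log L,\qquad\tau=s_r+1-t_0 .$$
We call $[t_0,t_0+\tau]$ the *window*.

### A.4 Removing the decided blocks

We first describe a *free block*. It has the variables above, its part $Y_j$ of the path, and an observation process $O_j(h)=h\chi_j+B'_j(h)$, where $B'_j$ is a Brownian motion in $\mathbb R^q$. Let $H_j$ be the first $h$ at which the posterior given $Y_j(t_0)$ and $O_j(h)$ puts mass at least $1-e^{-\log^2T}$ on one live label. Call that label the *guess*. Then
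$$\mathbb P(H_j<\infty\text{ and the guess is wrong})\le e^{-\log^2T}.\tag{1}$$

Now explore $\mathcal S$ in rounds. Initially block $j$ has *clock* $h_j$, and we set $O_j(h_j)=S_j$. In each round, *decode* every remaining block whose $H_j$ is at most its clock, by revealing its true label. When block $i$ is decoded, the only part of $S_{ij}$ that carries information about $\chi_j$ is its contraction with $\chi_i$. Multiplied by $\rho a_ia_j$, this is an increment of $O_j$ of length $\rho^2a_i^2a_j^2\sigma_i$. Append it to $O_j$ for every undecoded $j$, and advance that clock. All intermediate values of $O_j$ are filled in with independent Brownian bridges.

When the exploration stops, each undecoded block has clock
$$\hat h_j=h_j+\rho^2a_j^2\,\Sigma,\qquad \Sigma=\sum_{i\text{ decoded}}a_i^2\sigma_i,\qquad \rho^2\Sigma\le\rho^2M=o(T).$$
For $t$ in the window, let $\pi_{j,t}$ be the free-block posterior of the label given $Y_j(t)$ and $O_j(\hat h_j)$. Let $\pi_t$ be the product of these laws over undecoded blocks. Let $\mathcal B_t$ consist of $h$, $a$, everything revealed by the exploration, and $Y$ up to time $t$. Finally, let $A_t^+$ be the covariance of $X$ under the posterior given $(\mathcal S,Y_t)$, conditioned further on the decoded labels.

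**Lemma 4 (Decoding).**

1. *Given the decoded set and all variables of its blocks, the undecoded blocks are independent free blocks conditioned on $H_j>\hat h_j$. This event has probability at least $1/2$. With probability $1-o(1)$, at least $M/2$ blocks are undecoded.*
2. *Given $\mathcal B_t$, the undecoded labels have law $\pi_t$. The noises $G_{ij}$ between undecoded blocks are standard Gaussian and independent of $\mathcal B_t$ and the labels.*
3. *$\mathbb E\|A_t-A_t^+\|$ is negligible.*

*Proof.* Each appended increment uses noise that has not been read before. So the exploration has the same law as one run on independent free blocks sampled in advance. In that version, the event that a given set is decoded is the intersection of an event concerning its own blocks with the events $\{H_j>\hat h_j\}$ for the other blocks. A block with $\sigma_j=0$ is decoded only if its guess is wrong. Together with (1), this proves part 1.

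Part 2 is Bayes' rule. Every choice made by the exploration depends only on what it has already revealed, and it never reads $S_{ij}$ for two undecoded blocks.

For part 3, run the exploration with guesses in place of true labels. This uses only $\mathcal S$, $Y_{t_0}$ and independent bridges. By (1), it agrees with the true exploration except with probability $Me^{-\log^2T}$. The expected posterior mass of the decoded assignment is therefore one minus a negligible quantity. Since $|X|^2=M$, the claim follows. ∎

Put $L'=L\log^3T$. For an assignment of labels to the undecoded blocks, define $w_j(t)=\sigma_j\,\pi_{j,t}(z_j,\sigma_j)$. Let $\mathcal T_t$ be the set of assignments with
$$\#\{j:w_j(t)\ge e^{-x}\}\le L'(1+x)\quad\text{for all }x\ge0 .$$
Write $\bar\chi_j=\mathbb E_{\pi_t}\chi_j$.

**Lemma 5 (Few blocks are close to a decision).** *For each $t$ in the window, outside a $\mathcal B_t$-event of negligible probability, $\pi_t(\mathcal T_t^c)$ is negligible and $\sum_j|\bar\chi_j|^2\le3L'$.*

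*Proof.* Consider a free block with live label $(z,1)$. Let $\psi(h)$ be the log-odds of this label given $Y_j(t_0)$ and $O_j(h)$. Let $b$ be the posterior mean of $\chi$ conditioned on the label being different. By Itô's formula,
$$d\psi=\langle e_z-b,dB'\rangle+\tfrac12|e_z-b|^2\,dh,\qquad |e_z-b|\ge1 .$$
So $\psi$ is a Brownian motion with drift $1/2$, run at speed at least one. Its expected occupation time of $[-x,\log^2T]$ is at most $2(x+\log^2T)$.

For fixed $\Sigma$, the clock $\hat h_j$ is independent of $\psi$ and has density at most $1/(20T)$. By Lem. 4(1), the events $\{w_j(t_0)\ge e^{-x}\}$ for the true labels are conditionally independent, each with probability $O((x+\log^2T)/T)$. A Chernoff bound and a union bound over integers $x$ show that their number is $O(L(x+\log^2T))$ for all $x$, except with negligible probability.

By Jensen's inequality, the increase in the log-posterior of the true label between $t_0$ and $t$ is at most
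$$\langle c_z-\mathbb E_{\pi_{j,t_0}}c,\ B_j(t)-B_j(t_0)\rangle+2\tau .$$
This exceeds $\log^2T$ with negligible probability. Hence the true assignment lies in $\mathcal T_t$ except with negligible probability. Lem. 4(2) and Markov's inequality give the first claim. For the second, $\sum_j|\bar\chi_j|^2=\mathbb E_{\pi_t}\sum_jw_j(t)$, and $\sum_jw_j(t)\le2L'$ on $\mathcal T_t$. ∎

### A.5 Blocks that hesitate

For $1\le i\le r$, call block $j$ an *$i$-relay* if $\hat h_j\in[T/2,13T]$ and it has a live label with the following two properties. Here $p(t)$ is the $\pi_{j,t}$-mass of that label and $v=p(1-p)$.

- **(R1)** Throughout the window, $\pi_{j,t}$ conditioned on the other labels satisfies $\|\mathbb E\,X_jX_j^\top\|\le\log^{-6}T$.
- **(R2)** We have $v\ge1/20$ on $[s_{i-1},s_{i-1}+1]\cup[s_i,s_i+1]$, and $\int_{s_{i-1}+1}^{s_i}v\,dt\ge0.994\log L$.

Being a relay depends only on $\hat h_j$, $O_j(\hat h_j)$ and $Y_j$.

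**Lemma 6 (Relays exist).** *With probability $1-o(1)$, there are distinct undecoded blocks $j_1,\dots,j_r$ such that $j_i$ is an $i$-relay.*

*Proof.* Fix $\Sigma$. We show that a free block is an $i$-relay with $H_j>\hat h_j$ with probability at least $L^{-0.996}/T$. By Lem. 4(1), the number of $i$-relays then tends to infinity in probability, which suffices.

If (R2) holds, no label has mass above $19/20$ at time $s_i$. So (1) shows that (R2) and $H_j\le\hat h_j$ occur together with negligible probability, and we may ignore the condition on $H_j$. We drop the index $j$ and condition on a live true label $(z,1)$, at the cost of a factor $p_0$. This label will be the one in the definition.

*Initial weights.* Let $\varpi$ be the posterior of the codeword index given $Y(t_0)$ alone. By the inequality between harmonic and arithmetic means,
$$\mathbb E|\varpi|^2=\mathbb E\,\varpi_z\le q^{-1}\max_{z\neq z'}e^{t_0|c_z-c_{z'}|^2}\le e^{-T}.$$
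Also $\mathbb P(\varpi_z<e^{-6T})\le qe^{-6T}$. So we may condition on $z$ and $Y(t_0)$ with $|\varpi|\le e^{-T/3}$ and $\varpi_z\ge e^{-6T}$.

*The other labels.* Write $Y(t)-Y(t_0)=(t-t_0+b(t))\,c_z+B^\perp(t)$, where $b$ is a scalar Brownian motion and $B^\perp$ is orthogonal to $c_z$. Suppose $\sup|b|\le\log^2T$ on the window. For $\beta\ne z$, the unnormalized posterior weights of $(\beta,0)$ and $(\beta,1)$ are, up to a factor $1+\tilde O(\kappa)$,
$$(1-p_0)\,\varpi_\beta E_\beta(t)\qquad\text{and}\qquad p_0\,\varpi_\beta E_\beta(t)\,e^{O_\beta(\hat h)-\hat h/2}.$$
Here $E_\beta$ is the mean-one exponential martingale of $\langle c_\beta,B^\perp\rangle$.

The martingale $\sum\varpi_\beta E_\beta$ has variance at most $|\varpi|^2e^\tau+e^{2\kappa\tau}-1=\tilde O(\kappa)$. The submartingale $\sum\varpi_\beta^2E_\beta^2$ has negligible mean. The sum of the displayed live weights is a martingale with mean at most $p_0$. By Doob's inequalities, with probability $1-o(1)$ the following hold throughout the window:

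- the non-live weights sum to $1+O(p_0)$, and each of them is negligible;
- the live weights with $\beta\ne z$ sum to $O(\sqrt{p_0})$.

The event used here has probability $1-o(1)$ for each value of $\hat h$, and it is independent of $b$ and $O_z$. The weight of $(z,0)$ is negligible. For weights $\lambda_\beta\ge0$ of total mass at most one, the Gram matrix gives $\|\sum\lambda_\beta c_\beta c_\beta^\top\|\le\max\lambda_\beta+\kappa$. This proves (R1). It also shows that the log-odds of $(z,1)$ are within $O(\sqrt{p_0})$ of
$$\psi(t)=\log(p_0\varpi_z)+\hat h/2+\sqrt{\hat h}\,g+b(t)+(t-t_0)/2,$$
where $g$ is an independent standard Gaussian.

*Arrival.* With probability at least $c/\sqrt T$, the clock $\hat h$ is within $\sqrt T$ of $-2\log(p_0\varpi_z)$. It then lies in $[T/2,13T]$. Given such a clock and $|b|\le\log^{3/2}T$ up to time $s_{i-1}$, the variable $g$ places $\psi(s_{i-1})$ in $[0,1]$ with probability at least $c/\sqrt T$.

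*Hesitation.* Put $\tilde p=(1+e^{-\psi})^{-1}$ and $\tilde v=\tilde p(1-\tilde p)$. On $[s_{i-1},s_i+1]$, Itô's formula shows that $(1-\tilde p)e^{\int\tilde v}$ is proportional to the exponential martingale of $-\int\tilde p\,db$. Under the corresponding measure $\mathbb Q$, the process $\psi$ has drift $-\frac12\tanh(\psi/2)$. It is ergodic with invariant density $\tilde v$, and
$$\int\tilde v^2\,d\psi=\int_0^1p(1-p)\,dp=\tfrac16.$$
So, with $\mathbb Q$-probability bounded below, $|\psi|\le2$ on the two unit intervals in (R2), $|\psi|\le\log^{3/2}T$ in between, and
$$\Big|\int\tilde v\,dt-0.995\log L\Big|\le0.0005\log L .$$
Since $d\mathbb P/d\mathbb Q\ge\frac14e^{-\int\tilde v}$, this event has probability at least $cL^{-0.9955}$. It implies (R2). The bound $\sup|b|\le\log^2T$ then holds on the whole window with conditional probability $1-o(1)$.

The product of these probabilities is at least $cp_0L^{-0.9955}/T$, which is more than required. ∎

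### A.6 Expanding the posterior covariance

Fix $t$ in the window and write $\pi=\pi_t$. Let $\xi=X-\mathbb E_\pi X$, which vanishes on decoded blocks, and let $A^0_t=\mathbb E_\pi\xi\xi^\top$. This matrix is block diagonal, with norm at most one. Over pairs of undecoded blocks, define
$$\Phi=\big(\rho a_ia_j(\chi_i\otimes\chi_j-\bar\chi_i\otimes\bar\chi_j)\big)_{i<j},\qquad G^t=\big(S_{ij}-\rho a_ia_j\,\bar\chi_i\otimes\bar\chi_j\big)_{i<j}.$$
Let $A_t(\lambda)$ be the covariance of $X$ under $\pi$ reweighted by
$$\mathcal L(\lambda)=\exp\big(\lambda\langle G^t,\Phi\rangle-\lambda^2|\Phi|^2/2\big).$$
Then $A_t(1)=A^+_t$. Write its Taylor series at zero as $A_t^0+\sum_{l\ge1}\lambda^lP_{t,l}$.

**Lemma 7 (Expansion).**

1. *For each fixed $l$ and large $T$, $\mathbb E\|P_{t,l}\|\le L^{-0.065\,l}$.*
2. *For each fixed $b$ and every sufficiently large fixed $Q$, $\mathbb E\big\|A_t^+-A^0_t-\sum_{l\le Q}P_{t,l}\big\|\le T^{-b}$ for large $T$.*
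3. *The law of $(\mathcal B_t,G^t)$ is within total variation $o(1)$ of the law in which $G^t$ is an independent standard Gaussian.*

*Proof.* Condition on a $\mathcal B_t$ satisfying Lem. 5, and let $\gamma$ be the standard Gaussian law for $G^t$. Put
$$f_0=1,\qquad f_1=\xi,\qquad f_2=\xi\xi^\top-A_t^0,\qquad N^{(m)}(\lambda)=\mathbb E_\pi[f_m\mathcal L(\lambda)]=\sum_l\lambda^lN^{(m)}_l .$$
By Lem. 4(2), the true law of $G^t$ has density $N^{(0)}(1)$ with respect to $\gamma$. Moreover,
$$A_t(\lambda)-A^0_t=\frac{N^{(2)}}{N^{(0)}}-\frac{N^{(1)}N^{(1)\top}}{(N^{(0)})^2}.\tag{2}$$
The Taylor coefficients $\mathcal L_l$ of $\mathcal L$ are its Hermite components. For two assignments, $\mathbb E_\gamma\mathcal L_l\mathcal L'_l=\langle\Phi,\Phi'\rangle^l/l!$. Hence, with Euclidean norms on tensors,
$$\|N^{(m)}_l\|^2_{L^2(\gamma)}=\big\|\mathbb E_\pi[f_m\otimes\Phi^{\otimes l}]\big\|^2/l!.$$

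*Step 1: each Hermite component is small.* The last tensor splits orthogonally according to a list of $l$ edges (pairs of blocks) and the $m$ block indices of $f_m$. By independence and centering, a term vanishes if one of these indices lies on no edge. It also vanishes if some edge meets neither another edge of the list nor an index.

A connected component with $e\ge2$ edges, counted with multiplicity, has at most $3e/2$ vertices. At most $m$ components consist of a single edge. So a nonzero term involves at most $(3l+m)/2$ blocks.

Expand each factor $\Phi$ into its two parts. The expectation then factorizes over blocks. The factor at block $j$ has norm $O(|\bar\chi_j|)$, because for bounded $F$ and $n\ge1$,
$$\|\mathbb E[F\otimes\chi_j^{\otimes n}]\|^2\le\sup\|F\|^2\sum_z\bar\chi_j(z)^2 .$$
Summing over the choice of blocks with Lem. 5 gives
$$\big\|\mathbb E_\pi[f_m\otimes\Phi^{\otimes l}]\big\|=O\big(\rho^lL'^{(3l+m)/4}\big)=\tilde O\big(L^{m/4-0.24\,l}\big).\tag{3}$$

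*Step 2: the first two orders are small in operator norm.* Index the coordinates of $\Phi$ by $e$. We have $P_{t,1}=\sum_eG^t_eM_e$ with $M_e=\mathbb E_\pi[\xi\xi^\top\Phi_e]$. For a unit vector $u$, the factorization above shows that the pair $\{i,j\}$ contributes
$$O\big(\rho^2(|u_i|^2+|u_j|^2)\,|\bar\chi_i|^2|\bar\chi_j|^2\big)$$
to $\sum_e|M_eu|^2$. Thus $\|\sum M_e^2\|=O(\rho^2L')$. In the same way, $u_e=\mathbb E_\pi[\xi\Phi_e]$ satisfies $\|\sum u_eu_e^\top\|=O(\rho^2L')$.

Since $N^{(0)}_1=0$, formula (2) gives
$$P_{t,2}=N_2^{(2)}-N_1^{(1)}N_1^{(1)\top}=\tfrac12\sum_{e,f}\operatorname{cum}(\xi,\xi,\Phi_e,\Phi_f)\,(G^t_eG^t_f-\delta_{ef})-\sum_eu_eu_e^\top ,$$
where $\operatorname{cum}$ is the joint cumulant under $\pi$. This cumulant vanishes unless the two edges meet and both indices of $\xi$ lie on them. So at most three blocks are involved, and the first sum has $L^2(\gamma)$ norm $O(\rho^2L'^{3/2})$.

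By (T2), (T3) and (3), outside an event of negligible $\gamma$-probability,
$$\|P_{t,1}\|,\|P_{t,2}\|\le L^{-0.47},\qquad\|N^{(m)}_l\|\le L^{m/4-0.239\,l}\quad(1\le l\le Q).\tag{4}$$
Under (4), truncate each $N^{(m)}$ in (2) at degree $Q$. The result is analytic and $O(L^{1/2})$ on the disc $|\lambda|\le L^{0.238}$, and its first $Q$ coefficients are the $P_{t,l}$. Cauchy's estimate for $l\ge3$, and (4) for $l\le2$, give $\|P_{t,l}\|\le L^{-0.07l}$ for all $l\le Q$. The Taylor remainder at $\lambda=1$ is $O(L^{1/2-0.238(Q+1)})$.

*Step 3: the tails of the series.* Let $\Omega=\langle\Phi,\Phi'\rangle$ for two independent samples from $\pi$. We claim
$$\mathbb E\big[e^{2\Omega}\,\mathbf 1_{\mathcal T_t}\big]=O(1),\tag{5}$$
where the indicator refers to the first sample. For families $\alpha,\beta$ put $y_j=a_j^2\langle\alpha_j,\beta_j\rangle$ and $R(\alpha,\beta)=\sum_{i<j}y_iy_j$. Then
$$\Omega=\rho^2\big[R(\chi,\chi')-R(\chi,\bar\chi)-R(\bar\chi,\chi')+R(\bar\chi,\bar\chi)\big].$$
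In all four cases, $\sum_jy_j$ is a sum of independent $[0,1]$-valued variables with the same mean, which is at most $3L'$. By Bernstein's inequality, all four sums are within $L^{0.6}$ of that mean except with probability $e^{-L^{0.19}}$. When they are, $|\Omega|=O(\rho^2L'L^{0.6})=o(1)$.

In every case, $\Omega\le\rho^2(U^2+9L'^2)$, where $U=\sum_j\langle\chi_j,\chi'_j\rangle$. Given a first sample in $\mathcal T_t$, the variable $U$ is a sum of independent Bernoulli variables with means $w_j(t)$. The $n$-th largest mean is at most $e^{1-n/L'}$. For $s\ge0$,
$$\log\mathbb E\,e^{sU}\le\sum_{n\ge1}\log\big(1+e^{s+1-n/L'}\big)\le CL'(1+s^2).$$
Thus $\mathbb P(U\ge u)\le e^{-cu^2/L'}$ for $u\ge C'L'$. Since $\rho^2L'\to0$, we get $\mathbb E[e^{4\Omega}\mathbf 1_{\mathcal T_t}]\le e^{\tilde O(L^{0.02})}$. Cauchy–Schwarz on the exceptional event proves (5).

Split the tail $N^{(m)}(1)-\sum_{l\le Q}N_l^{(m)}$ into the contributions of $\mathcal T_t$ and of its complement. The second has negligible $L^1(\gamma)$ norm, because $f_m$ and $\Phi$ are $O(M)$. The squared $L^2(\gamma)$ norm of the first is at most
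$$O(M^2)\,\mathbb E\big[|\Omega|^{Q+1}(1+e^{\Omega})\mathbf 1_{\mathcal T_t}\big]=\tilde O\big(M^2L^{-0.48(Q+1)}\big).$$
Here we used Cauchy–Schwarz, (5), the identity $\mathbb E\,\Omega^{2Q+2}=\|\mathbb E_\pi\Phi^{\otimes(2Q+2)}\|^2$, and (3). So for large $Q$ the tails are smaller in $L^1(\gamma)$ than any prescribed power of $1/T$. With (3), this gives $\|N^{(0)}(1)-1\|_{L^1(\gamma)}=o(1)$, which is part 3.

*Step 4: returning to the true law.* By (5), $\mathbb E_\pi[\mathbf 1_{\mathcal T_t}\mathcal L(1)]$ is bounded in $L^2(\gamma)$. An event $E$ therefore has true probability at most $C\gamma(E)^{1/2}+\pi(\mathcal T_t^c)$. In particular, (4) fails with negligible true probability. For large $Q$, the tails exceed a prescribed power of $1/T$ with probability below any other prescribed power.

Finally, for every $\mathcal B_t$ we have $\|A_t^+\|\le M$, and each $P_{t,l}$ has true second moment at most a fixed power of $T$. Indeed, given the true labels, every $\langle G^t,\Phi\rangle$ is Gaussian with polynomially bounded mean and variance. So the exceptional events do not affect the stated expectations, and parts 1 and 2 follow from Step 2. ∎

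### A.7 Proof of Proposition 1

*A polynomial approximation.* Let $J(\lambda)$ be generated by $A_t(\lambda)$ over the window. Let $\hat J$ be its Taylor polynomial of degree $Q$, evaluated at $\lambda=1$. Take $b$ with $e^\tau\le T^{b-2}$, and then a large fixed $Q\ge r$. By Lems. 4(3) and 7 and Markov's inequality, with probability $1-o(1)$,
$$\int\|P_{t,l}\|\,dt\le L^{-0.06\,l}\quad(l\le Q),\qquad\int\Big\|A_t-A_t^0-\sum_{l\le Q}P_{t,l}\Big\|\,dt\le T^{1-b}.$$
These bounds give $\int\|A_t\|\,dt\le2\tau$.

The propagator of $A^0_t+\sum_{l\le Q}\lambda^lP_{t,l}$ has the same Taylor polynomial as $J(\lambda)$, and it is bounded by $e^{\tau+1}$ on $|\lambda|\le L^{0.05}$. Cauchy's estimate and (T5) yield
$$\|J(t_0+\tau,t_0)-\hat J\|\le1.\tag{6}$$

*The free variables.* Choose relays $j_1,\dots,j_r$ by Lem. 6, using a rule that does not look at their strengths. Renumber them $1,\dots,r$. For relay $i$, let $c^i$ be the codeword of its distinguished label, placed in its block, and let $I_i$ be the indicator of that label.

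Put $G=G^{t_0+\tau}$. By Lem. 7(3), we may treat $G$ as an independent standard Gaussian. Let $g_i$, for $i<r$, be the coordinate of $G$ that belongs to the distinguished labels of relays $i$ and $i+1$.

Condition on everything except $g_1,\dots,g_{r-1}$ and the strengths $a_1,\dots,a_r$. For the relays we keep $(\hat h_j,O_j,Y_j)$ fixed, so their offsets vary with their strengths. The joint density of $(a_j,\hat h_j)$ in a free block is constant on $[0,1]\times[T/2,13T]$. Survival and the relay property depend only on $(\hat h_j,O_j,Y_j)$. So, by Lem. 4(1), the strengths remain independent and uniform.

The $(i,j)$ part of $G^t-G$ is $a_ia_j$ times a fixed tensor. Hence
$$F=\langle c^r,\hat Jc^1\rangle$$
is a polynomial of bounded degree in our $2r-1$ independent variables. We compute its coefficient of $\prod_{i<r}g_ia_ia_{i+1}$.

*Isolating the chain.* In $\log\mathcal L(\lambda)$, the variable $g_i$ appears only in $\lambda\rho\,g_ia_ia_{i+1}I_iI_{i+1}$, up to a term that does not depend on the labels. Every other term that involves a relay's label is divisible by that relay's strength. In our monomial all powers of the strengths are already accounted for by the $g_i$, so those other terms cannot contribute. Once they are deleted, the relays are independent of the other blocks. The coefficient is therefore
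$$\rho^{r-1}\,\partial_{\epsilon_1}\cdots\partial_{\epsilon_{r-1}}\big\langle c^r,J^\epsilon c^1\big\rangle\Big|_{\epsilon=0},\tag{7}$$
where $J^\epsilon$ is generated by the covariance of the relays under $\bigotimes_{i\le r}\pi_{i,t}$ reweighted by $\exp(\sum_i\epsilon_iI_iI_{i+1})$.

For $i<l$, block $(l,i)$ of this covariance vanishes if any of $\epsilon_i,\dots,\epsilon_{l-1}$ is zero. Its leading coefficient is a joint cumulant along a path, which factorizes:
$$\operatorname{cum}(X_l,I_{l-1}I_l,\dots,I_iI_{i+1},X_i)=\Big(\prod_{i<n<l}v_n\Big)\,u_lu_i^\top,\qquad u_i=\operatorname{Cov}(X_i,I_i).$$
Expand $J^\epsilon$ in a Dyson series in the off-diagonal blocks. A term leading from block $1$ to block $r$ crosses every link $(i,i+1)$. It contributes to (7) only if it crosses each link exactly once, with all diagonal blocks evaluated at $\epsilon=0$.

By (R1), $u_i=v_i\,(c^i+O(\log^{-3}T))$, and the diagonal block is $v_ic^ic^{i\top}+O(\log^{-3}T)$. By (T5), its propagator $J_i$ satisfies
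$$u_i(t)^\top J_i(t,s)\,u_i(s)=(1+o(1))\,v_i(t)\,v_i(s)\,e^{\int_s^tv_i},$$
uniformly for $s\le t$ in the window. The analogous formula holds for the two end factors, which involve $c^1$ and $c^r$. So every contribution to (7) is nonnegative.

Keep only the term that moves from $i$ to $i+1$ during $[s_i,s_i+1]$ for each $i<r$. By (R2), the coefficient is at least
$$c\,\rho^{r-1}L^{0.994\,r}\ge L^{0.004\,r}\ge T^{k+1}.$$
By (T1), $|F|\ge2T^k$ with probability $1-o(1)$. Together with (6), this proves the proposition. ∎

### A.8 Joining the bursts

**Proposition 2 (One scale).** *There are constants $k_0\ge1$ and $c_1>0$ such that the following holds for all large $T$. Let $\Xi$ be any random vector in the unit ball of $\mathbb R^D$. There are $\zeta\in[T^{-k_0},2T^{-k_0}]$ and an independent random vector $V$, with finitely many values at mutual distance at least $\zeta$, such that $\tilde X=V+\zeta^{20}\Xi$ satisfies $|\tilde X|\le T$ and its Jacobian satisfies*
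$$\mathbb P\big(|\tilde J(T,1)u|\ge e^{c_1T}\big)\ge0.9 .$$
*Here $u$ is any unit vector that depends on the path up to time $1$ and on independent randomness.*

*Proof.* In this proof $T^{O(1)}$ has an absolute exponent. We choose $k_0$ much larger than all such exponents. Put $\zeta_0=T^{-k_0}$, and take $\tau$ from Prop. 1 with $k=100k_0+2$.

Let $X\sim\mu_{\mathcal S}$, and let $\Gamma$ be independent and uniform on $\{-2,\dots,2\}^D$. Let $\mathcal H$ be a polynomial of degree four on $\mathbb R^D$ whose coefficients, in all degrees, are independent standard Gaussians. Let $\zeta$ be uniform on $[\zeta_0,2\zeta_0]$. Define $V$ to be $X+\zeta\Gamma$, with its law reweighted by $e^{\zeta^{10}\mathcal H}$. The separation and norm bounds are immediate.

With probability $1-o(1)$, the coefficients of $\mathcal H$ are at most $T$ in absolute value. The paths for $X$ and for $\tilde X$ on $[0,T]$ are then within total variation $\zeta T^{O(1)}=o(1)$. In Steps 1 and 2 we therefore use the path for $X$, which is independent of $(\mathcal H,\zeta)$. We may also assume $\sup_{t\le T}|Y_t|\le T^3$. Fix a window starting at $t_0\ge2$.

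*Step 1: bursts survive.* Along a fixed path, the covariance $\tilde A_t$ extends analytically to complex $\zeta$ in a disc of radius $T^{-O(1)}$. On this disc the posterior weights change by a factor close to one, and $\|\tilde A_t-A_t\|\le1$.

On the event of Prop. 1, some matrix element $\langle w',\tilde J(t_0+\tau,t_0)w\rangle$ with unit $w,w'$ is at least $T^k$ at $\zeta=0$, and it is bounded by $e^{3\tau}$ on the disc. On $[\zeta_0,2\zeta_0]$ it is within $1$ of a Taylor polynomial of bounded degree. By (T1) in the variable $\zeta/\zeta_0$, with probability $1-o(1)$,
$$\|\tilde J(t_0+\tau,t_0)\|\ge T^{k-1}.\tag{8}$$

*Step 2: every two directions interact.* Let $\mathcal K$ be the fourth cumulant tensor of the posterior of $\tilde X$ at $(t_0,Y_{t_0})$. We claim that with probability $1-o(1)$,
$$\|\mathcal K(w,u,\cdot,\cdot)\|_F\ge\zeta^{19}\quad\text{for all unit vectors }u,w.\tag{9}$$
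Let $\mathbf E$ denote the posterior of $Z=X+\zeta\Gamma$ without reweighting, and let $\mathcal K_0$ be its fourth cumulant. For a symmetric matrix $N$ with $\|N\|_F=1$, expansion in the reweighting gives
$$\langle\mathcal K(w,u,\cdot,\cdot),N\rangle=\langle\mathcal K_0(w,u,\cdot,\cdot),N\rangle+\zeta^{10}\,\mathbf E[\mathcal H(Z)\,p_N(Z)]+O(\zeta^{20}T^{O(1)}).$$
Here $p_N(x)$ is obtained by applying $\partial_w\partial_u\sum N_{ij}\partial_i\partial_j$ to $e^{\langle y,x\rangle}/\mathbf Ee^{\langle y,Z\rangle}$ at $y=0$. It has degree four, coefficients $T^{O(1)}$, and leading form $\langle w,x\rangle\langle u,x\rangle\,x^\top Nx$.

Under $\mathbf E$ and given $X$, the coordinates of $\Gamma$ are independent, and each takes each of its five values with probability at least $1/6$. Expanding in products of orthogonal polynomials and using (T4) gives $\mathbf E\,p_N^2\ge c\zeta^8$. By Cauchy–Schwarz, the variance of $\mathbf E[\mathcal Hp_N]$ over $\mathcal H$ is at least $(\mathbf E\,p_N^2)^2$ divided by the squared coefficient norm of $p_N$. It is therefore at least $\zeta^{16}T^{-O(1)}$.

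So, for fixed $u$ and $w$, the first two terms form a Gaussian symmetric matrix with standard deviation at least $\zeta^{18}T^{-O(1)}$ in every direction. Its norm is below $3\zeta^{19}$ with probability at most $(\zeta T^{O(1)})^{D(D+1)/2}\le2^{-D^2/2}$. A $\zeta^{20}$-net of pairs $(u,w)$ has $e^{O(D\log T)}$ elements. A union bound proves (9).

*Step 3: the noise joins a burst to the past.* Now use the path for $\tilde X$. Put $\omega=\zeta_0^{40}$. Condition on the path outside $(t_0-\omega,t_0)$ and on the independent randomness. Inside this interval the path is its linear interpolation plus an independent Brownian bridge $\beta$.

The conditioning fixes the direction $u'$ of $\tilde J(t_0-\omega,1)u$. It also fixes a top right singular vector $w$ of $\tilde J(t_0+\tau,t_0)$, and whether (8) and (9) hold.

Derivatives of $\tilde A_t(y)$ of bounded order are joint cumulants of $\tilde X$ and $|\tilde X|^2$, so they are $T^{O(1)}$. With probability $1-o(1)$, the path oscillates by at most $\sqrt\omega\,T^3$ on the interval. Taylor expansion then gives
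$$\langle w,\tilde J(t_0,t_0-\omega)u'\rangle=\ell(\beta)+\tfrac12\int\mathcal K(w,u',\beta_t,\beta_t)\,dt+O(\omega^{5/2}T^{O(1)}),$$
where $\ell$ is affine. Under (9), the quadratic term has standard deviation at least $c\omega^2\zeta^{19}\ge c\zeta_0^{99}$, and it is uncorrelated with $\ell$. By (T1), the left side has absolute value at least $\zeta_0^{100}$, except with probability $o(1)$ uniformly in $u$. If (8) also holds, $|\tilde J(\cdot,1)u|$ grows by a factor $T^{k-1}\zeta_0^{100}=T$ between $t_0-\omega$ and $t_0+\tau$.

*Step 4: counting.* Place $\Theta(T/\log T)$ windows in $[2,T]$, separated by unit gaps. By averaging, fix $(\mathcal S,\mathcal H,\zeta)$ so that (8) or (9) fails in an expected $o(1)$ fraction of them. This choice does not depend on $u$. By Step 3 and Markov's inequality, with probability at least $0.9$ at least half of the windows multiply the norm by $T$. The norm never decreases, so its final value is at least $e^{c_1T}$. ∎

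### A.9 Proofs of Theorem 2 and the corollaries

*Proof of Theorem 2.* It suffices to treat $\eta\le1/4$. Fix a large $T$, and let $K\to\infty$.

*The target.* Start from $\Xi=0$ and apply Prop. 2 repeatedly, each time using the previous $\tilde X/T$ as the new $\Xi$. After $K$ steps we obtain a finitely supported vector in the unit ball,
$$X=\sum_{e=0}^{K-1}\lambda_eV_e,\qquad\lambda_0=1/T,\qquad\lambda_{e+1}=\lambda_e\,\zeta_{(e)}^{20}/T .$$
The $V_e$ are independent, and $\zeta_{(e)}$ is the value of $\zeta$ at level $e$. For each $e$ we have $X=X_{<e}+\lambda_e\tilde X_e$, where $X_{<e}=\sum_{j<e}\lambda_jV_j$ and $\tilde X_e$ satisfies Prop. 2. Two values of $X$ with different prefixes $X_{<e}$ are at distance at least $\lambda_{e-1}T^{-k_0}/2\ge T^{10}\lambda_e$.

Let $\mu$ be the law of $X$, and let $\nu=\mu^\theta$, where
$$|\theta|=\delta_*\,e^{-c_1TK/4},\qquad\delta_*=e^{-T^4}.$$
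Since $m^\nu_t(y)=m^\mu_t(y+\theta)$, the vector $\delta_t=Y^\nu_t+\theta-Y^\mu_t$ solves
$$\dot\delta_t=\bar A_t\delta_t,\qquad\bar A_t=\int_0^1A_t^\mu(Y^\mu_t+x\delta_t)\,dx\succeq0,\qquad\delta_0=\theta .$$
In particular, $|\delta_t|$ is nondecreasing, and $\delta_t$ is a function of $Y=Y^\mu$ up to time $t$.

*Each scale amplifies.* For level $e$, set $s=\lambda_e^2t$ and $\tilde Y_s=\lambda_e(Y_t-tX_{<e})$. By (F1), $\tilde Y$ is a sampler path for $\tilde X_e$, independent of $X_{<e}$. The time intervals $s\in[1,T]$ of different levels are disjoint. The covariance $\tilde A_s$ along $\tilde Y$ satisfies $\lambda_e^2\tilde A_s=\operatorname{Cov}(X\mid Y_t,X_{<e})$.

Let $X'$ and $X''$ be independent posterior samples given $Y_t$. Then $A_t=\frac12\mathbb E[(X'-X'')(X'-X'')^\top\mid Y_t]$. Each of $X,X',X''$ differs from $Y_t/t$ by a vector with law $N(0,\lambda_e^2I/s)$. If their prefixes are not all equal, one of these vectors has norm at least $T^{10}\lambda_e/2$. Since $D\le T^3$, Gaussian tails give, uniformly in $e$ and $K$,
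$$\mathbb E\,\|\lambda_e^{-2}A_t-\tilde A_s\|\le e^{-T^{6}}\qquad(1\le s\le T).$$
Also $\|\tilde A_s\|\le T^2$. As long as $|\delta_t|\le\delta_*$, Lem. 1 gives $\|\bar A_t-A_t\|\le3\delta_*\|A_t\|$.

By (T5), with probability $1-o(1)$, either $|\delta|$ exceeds $\delta_*$ by the end of level $e$, or the propagator of $\bar A$ over that level is within $1$ of $\tilde J(T,1)$. Apply Prop. 2 with $u$ the direction of $\delta$ at $s=1$. With probability at least $0.8$, either $|\delta|$ exceeds $\delta_*$ by the end of level $e$, or the level multiplies $|\delta|$ by at least $e^{c_1T/2}$.

By Markov's inequality, with probability at least $0.6$ this happens for at least $K/2$ levels. In that case $|\delta_{t_*}|\ge\delta_*$ at time $t_*=T\lambda_{K-1}^{-2}\le T^{CK}$.

*From paths to outputs.* By (F1), $\dot\delta_t$ is the conditional expectation of $X^\nu-X^\mu$ given the seed up to time $t$. Hence
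$$\mathbb E|X^\nu-X^\mu|\ge\frac{\mathbb E|\delta_{t_*}-\theta|}{t_*}\ge\tfrac12\,\delta_*\,T^{-CK}.$$
For large $K$, the right side is at least $|\theta|^{C'\log T/T}$, where $C'$ does not depend on $T$.

Given a large $d$, take the largest $T$ with $D=\lceil T^{1+\eta}\rceil^2\le d$, and embed $\mathbb R^D$ in $\mathbb R^d$. The extra coordinates of the seed do not affect the outputs. Since $T\sim d^{1/(2+2\eta)}$, we have $C'\log T/T\le d^{-1/2+\eta}$. ∎

*Proof of Corollary 1.* We have $W_1\le W_p$ and $W_1\le2\,\mathrm{TV}\le\sqrt{2\,\mathrm{KL}}$. So Thm. 1 gives an exponent of order $d^{-1/2}$ for each of these quantities. For the pairs of Thm. 2, each of $\mathrm{TV}$, $\mathrm{KL}$ and $W_p^p$ is $O(|\theta_K|)$. Letting $K\to\infty$ shows that every admissible exponent is $O(d^{-1/2+\eta})$, and $\eta$ is arbitrary. ∎

*Proof of Corollary 2.* The upper bound follows from Thm. 1 and $W_1\le2\varepsilon$. For the lower bound, take a pair $\mu,\nu=\mu^\theta$ from Thm. 2 with $\eta/2$ in place of $\eta$. Form a multiset with $\lceil N\mu(x)\rceil$ copies of each atom $x$, and keep $\lfloor Ne^{-2|\theta|}\nu(x)\rfloor$ of them. For large $N$, the deleted fraction is at most $\varepsilon=3|\theta|$.

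As $N\to\infty$, the two empirical measures converge to $\mu$ and $\nu$. By Thm. 1 and the triangle inequality, their same-seed distance converges to $\Delta(\mu,\nu)\ge|\theta|^{d^{-1/2+\eta/2}}$. This exceeds $\varepsilon^{d^{-1/2+\eta}}$ once $|\theta|$ is small. ∎
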